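# Unlimited Local Computation Cannot Replace Data: The Information-Theoretic Cost of Stationary Points and Local Minima in Nonconvex Distributed Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Local methods save communication by letting each worker do more with its own objective. We study the limit of this approach. Suppose that every contacted worker reveals its *entire* objective and that computation is free. How many workers must be contacted to find an $\varepsilon$-stationary point of the global objective? When a worker is a single data point, this is the sample complexity of smooth nonconvex learning. It was known to lie between $\varepsilon^{-2}$ and $\varepsilon^{-3}$, because existing $\varepsilon^{-3}$ lower bounds count oracle queries rather than data.

We show that the answer is $\widetilde\Theta(G\zeta\Delta/\varepsilon^3)$ in the regime of small Hessian heterogeneity $\zeta$, where $G$ bounds the gradients and $\Delta$ is the initial gap. The lower bound holds for all randomized algorithms and for messages of any size. For second-order optimal points it holds in polynomial dimension. For first-order points it holds in sufficiently high dimension. Thus the dimension-free statistical rate of smooth nonconvex learning is $\widetilde\Theta(N^{-1/3})$, and one-pass variance reduction is optimal up to logarithms among all ways of using the data.

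## 1 Introduction

Local methods exploit the similarity of the workers' objectives. Murata and Suzuki [1, 2] showed that, with Hessian heterogeneity $\zeta$ and a large local computation budget, $\widetilde O(1+\zeta\Delta/\varepsilon^2)$ communication rounds suffice for both first-order and second-order optimality. Their algorithms hear from every worker in every round.

In cross-device federated learning, only a small cohort takes part in each round [3]. The best known first-order guarantee then uses about $G\zeta\Delta/\varepsilon^3$ workers in total [4]. The same exponent appears on a single machine, where recursive variance reduction uses $O(\varepsilon^{-3})$ data points [5, 6].

These methods extract very little from a typical worker: they evaluate two gradients and move on. One may hope to do much better by using each worker more thoroughly, for three reasons.

- About $\varepsilon^{-2}$ workers suffice to *check* stationarity at a given point.
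- For convex objectives, $\widetilde O(\varepsilon^{-2})$ workers also suffice to *find* a stationary point [7].
- The known $\varepsilon^{-3}$ lower bounds [4, 8, 9] do not exclude it. They restrict the algorithm to pointwise queries or to zero-respecting updates. In the basic instance of [8], a single sample with the rare outcome reveals the solution to anyone who can inspect that sample's whole function.

**Open question.** This leaves a basic question about local methods, multi-epoch training and the reuse of data in general.

*If local computation and message sizes are unlimited, can a first-order or second-order optimal point be found from about $\varepsilon^{-2}$ workers? Or are $\varepsilon^{-3}$ workers necessary for every algorithm?*

### Main Contributions

We prove that $\widetilde\Theta(G\zeta\Delta/\varepsilon^3)$ workers are necessary and sufficient (Theorem 4.4). The hard objectives satisfy all five assumptions of [1]. In particular, each individual objective has a bounded gradient, a Lipschitz gradient and a Lipschitz Hessian. The theorem also gives the round complexity with small cohorts, with no structural assumption on the protocol. Table 1 compares it with earlier results.

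The difficulty is that nothing in a contacted worker's objective can be hidden. Our instance therefore makes workers *expire*. Any progress leaves a trace of the workers whose data produced it, and from then on those workers carry no further signal.

The proof has two parts. The first is a sequential estimation problem with this property. The second is a general reduction that turns such a problem into uniformly smooth objectives, all of whose approximately optimal points encode a solution.

| Result | Workers (samples) | Algorithms | Guarantee |
|---|---|---|---|
| Uniform convergence [10] | $\widetilde O(d/\varepsilon^2)$ | full access | 1st-order |
| SPIDER [6] | $\widetilde O(1/\varepsilon^3)$ | gradient queries | 1st- and 2nd-order |
| Lower bounds [8, 9] | $\Omega(1/\varepsilon^3)$ queries | pointwise queries | 1st-order |
| Lower bound [4] | $\Omega(1/\varepsilon^3)$ | zero-respecting | 1st-order |
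| Lower bound [7, 8] | $\Omega(1/\varepsilon^2)$ | all | 1st-order |
| **This paper** | $\widetilde\Theta(\zeta/\varepsilon^3)$ | **all** | **1st-order**, large $d$ |
| **This paper** | $\widetilde\Theta(\zeta/\varepsilon^3)$ | **all** | **2nd-order**, $d=\mathrm{poly}(1/\varepsilon)$ |

*Table 1. Number of workers needed for accuracy $\varepsilon$. Parameters that are not displayed are treated as constants.*

### Related Work

**Lower bounds for distributed methods.** Arjevani and Shamir [11] proved multi-round lower bounds for convex problems under a structural assumption on the algorithm, and asked for assumption-free ones. The bounds for partial participation in [4] and, for convex problems, in [12] concern zero-respecting algorithms. Our bound counts participants, so it needs no restriction on messages.

**Queries versus samples.** Foster et al. [7] distinguished oracle complexity from sample complexity for making the gradient small, and nearly determined both in the convex case. In the nonconvex case, the lower bounds we know for their global oracle come from mean estimation and have order $\varepsilon^{-2}$. See [8], and [13] for heavy-tailed noise.

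**Techniques.** Several of our tools have precedents.

- Fingerprinting arguments [14] show that accurate high-dimensional estimates can be traced to their data.
- Hardt and Ullman [15] and Steinke and Ullman [16] repeatedly trace and exclude samples to prove lower bounds for adaptive data analysis. They are the closest precedents for our first part. Their adversary interacts with the algorithm, whereas ours must be a fixed smooth function whose samples are shown in full.
- Hollender and Zampetakis [17] use periodicity to remove unwanted stationary points in unconstrained problems.
- We also use random Fourier features [18], the shifted-grid covering from dimension theory, and a sampling identity reminiscent of classical shadows [19].

Our upper bound is a routine combination of the estimators in [2, 5, 6] with negative curvature steps.

## 2 Problem Definition and Assumptions

**Notation.** $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a multilinear map. We write $[P]=\{1,\dots,P\}$, $a\wedge b=\min\{a,b\}$, and $\mathbb E_p$ for the average over $p\in[P]$. The symbols $C$ and $c_0$ denote positive universal constants, and $C$ may change from line to line.

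Smooth means $C^\infty$. A smooth map is *$M$-tame* on a set if its derivatives of orders $1,2,3$ have norm at most $M$ there. We fix a smooth nondecreasing $\omega:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

**Definition 2.1 (Optimality).** A point $x$ is $\varepsilon$-first-order optimal if $\|\nabla f(x)\|\le\varepsilon$. It is $\varepsilon$-second-order optimal if also $\nabla^2f(x)\succeq-\sqrt{\rho\varepsilon}\,\mathrm{Id}$.

### 2.1 Problem Settings

**Objective function.** The objective is $f=\mathbb E_pf_p$, where worker $p\in[P]$ holds $f_p:\mathbb R^d\to\mathbb R$.

**Data access and communication.** An algorithm contacts workers one after another, adaptively and possibly at random. A contacted worker reveals the whole function $f_p$. The output is any measurable function of the revealed functions and the algorithm's random bits.

**Evaluation criterion.** We count contacted workers. A lower bound in this model applies to every protocol involving that many workers, whatever they compute or transmit. It also applies to learning from $N$ i.i.d. samples, with loss $\ell(x,p)=f_p(x)$ and $p$ uniform on $[P]$.

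### 2.2 Theoretical Assumptions

These are the assumptions of [1] with one loss function per worker.

**Assumption 1 (Hessian heterogeneity).** $\|\nabla^2f_p(x)-\nabla^2f_{p'}(x)\|\le\zeta$ for all $p,p',x$.

**Assumption 2 (Gradient Lipschitzness).** Every $\nabla f_p$ is $L$-Lipschitz.

**Assumption 3 (Existence of an optimum).** $f$ attains its minimum, and $f(0)-\min f\le\Delta$.

**Assumption 4 (Hessian Lipschitzness).** Every $\nabla^2f_p$ is $\rho$-Lipschitz.

**Assumption 5 (Bounded gradients).** $\|\nabla f_p(x)\|\le G$ for all $p,x$.

## 3 Main Ideas and Proposed Construction

### 3.1 Review of Fingerprinting

Let $u,v_1,\dots,v_P$ be a random orthonormal family in high dimension, and give worker $p$ the vector $g_p=u+\kappa v_p$. For a set $S$ of workers, the vector $\kappa u-\sum_{p\in S}v_p$ is orthogonal to every $g_p$ with $p\in S$. Hence any bounded $b$ computed from these workers satisfies
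$$\sum_{p\in S}\langle b,v_p\rangle\approx\kappa\langle b,u\rangle .$$
If $b$ is close to $u$, Bessel's inequality forces $\Omega(\kappa^2)$ terms on the left to be non-negligible. For those workers, $\langle b,g_p\rangle$ differs from the value $\langle b,u\rangle$ seen by almost everyone else.

We chain $T$ such estimation problems. Each possible answer, together with a declared value of $\langle b,u\rangle$, indexes an independent next problem. A worker receives data on that problem only if its own inner product agrees with the declared one. Each phase then uses up $\Omega(\kappa^2)$ workers. With $\kappa\approx T\approx1/\varepsilon$, this gives $\varepsilon^{-3}$.

### 3.2 From Sequential Estimation to Smooth Objectives

Three obstacles arise.

**Steepness.** The next problem depends very sensitively on the previous answer. We force each answer to be copied onto a folded manifold on which distances are magnified by a polynomial factor. Functions of this copy vary slowly.

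**Unwanted stationary points.** We add a clock coordinate in which the objective is periodic. As the clock advances, the objective falls at a small constant rate, while penalties for the answers are switched on one at a time. If a rising penalty cancels the fall, the gradient in the newest variable is large. At the end of a period, the penalties are removed and the fall is paid back. The clock can stop there only if the total penalty is small.

**Ties.** A smooth map cannot send every answer to a single next problem. For first-order optimality we keep all candidates in superposition, which makes the dimension large. For second-order optimality we put negative curvature at ties, and the dimension stays polynomial.

### 3.3 Concrete Procedures

The following definition is the interface between the two parts of the proof.

**Definition 3.1 (Program).** Fix $\kappa\ge1$, $\beta>0$ and $\Lambda\ge3$. A program is a sequence of moves $i\in[I]$. A *transcript* is $\theta=(\theta_1,\dots,\theta_I)$ with $\theta_i\in\mathbb R^{d_i}$ and $\|\theta_i\|\le8$.

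For each move, worker $p$ owns a map $h_{p,i}(\theta_{<i})\in\mathbb R^{d_i}$ that is $\Lambda$-tame on the set of all prefixes. A prefix is *regular* if it obeys all its precise and binary moves, as defined below. At each regular prefix, move $i$ has a *true target* $h_i(\theta_{<i})$. There are three types of move.

1. **Noisy.** Always $\|h_{p,i}\|\le2\kappa$. At regular prefixes, $\|h_i\|=1$ and $\mathbb E_p|\langle b,h_{p,i}-h_i\rangle|\le\beta$ for all unit vectors $b$.
2. **Precise**, with an integer level $j_i\ge0$. Always $\|h_{p,i}\|\le5$. At regular prefixes, $\|h_i\|\le5$ and $\mathbb E_p\|h_{p,i}-h_i\|\le\beta2^{-j_i}$. The move is *obeyed* if $\|\theta_i-h_i\|\le2^{-j_i}$.
3. **Binary.** Here $d_i=1$, and $h_{p,i}=h_i$ is the same for all workers. The move is *obeyed* if $\theta_i\in\{\pm1\}$ and $\theta_ih_i>-3$.

The error of a regular transcript is
$$\mathrm{Err}(\theta)=\sum_{i\text{ noisy}}\|\theta_i-h_i(\theta_{<i})\|^2 .$$

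## 4 Complexity Analysis

The three propositions below are proved in the appendix.

### 4.1 Encoding a Program in Stationary Points

**Proposition 4.1 (Embedding).** There is a universal $C_0\ge1$ with the following property. Take a program, $\eta>0$ and $w\in(0,1/4]$ such that $\kappa$, $I$, $1/\eta$ and all $2^{j_i}$ are at most $\Lambda$, and
$$\beta\le\eta^2/C_0,\qquad \Gamma:=C_0\,\eta I\log^2\Lambda\le1 .$$
Then there are smooth functions $F_p$ on $\mathbb R^d$, with $d\le C I(\max_id_i)^8\log^2\Lambda$, and a map $x\mapsto\theta(x)$ to transcripts, such that the following hold for $F=\mathbb E_pF_p$.

(a) $F_p$ depends on the workers' maps only through those of worker $p$. The map $\theta(\cdot)$ does not depend on them.

(b) $F_p=F_p^\circ-\frac{\eta}{100}\sum_z\sqrt{z^2+w^2}$, where $F_p^\circ$ is $C_0$-tame on $\mathbb R^d$. The sum has one coordinate $z$ for each binary move.

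(c) $F$ attains its minimum, and $F(0)-\min F\le2\Gamma$.

(d) Suppose that $\|\nabla F(x)\|\le\eta/200$, and that $\partial_z^2F(x)>-\eta/(300w)$ for each coordinate $z$ in (b). Then $\theta(x)$ is regular and $\mathrm{Err}(\theta(x))\le\kappa\Gamma$.

Without binary moves, (d) asks only for a small gradient.

### 4.2 Programs That Use Up Workers

**Proposition 4.2 (Hard programs).** Let $\kappa$ be at least a universal constant, let $1\le T\le\kappa$ be an integer, and let $P=\lceil\kappa^{22}\rceil$. There are two distributions over programs, each with fixed types, sizes and levels of moves. Both have $I\le CT\log\kappa$, $\beta=\kappa^{-3}$, $\Lambda=\kappa^C$ and $2^{j_i}\le\Lambda$.

- The *superposed* program has no binary moves, and $d_i\le\exp(\kappa^{CT})$.
- The *discrete* program has $d_i\le\kappa^C$.

For either one, consider an algorithm that adaptively obtains the maps of fewer than $\kappa^2T/288$ workers. It outputs a regular transcript with $\mathrm{Err}\le T/8$ with probability at most $1/10$.

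### 4.3 Finding First-Order and Second-Order Optimal Points

**Proposition 4.3 (Upper bound).** Let Assumptions 1–5 hold, and let $\varepsilon\le G$. With probability at least $9/10$, an $\varepsilon$-first-order optimal point can be found from
$$\widetilde O\!\left(\frac{G^2}{\varepsilon^2}+\frac{G\zeta\Delta}{\varepsilon^3}\right)$$
i.i.d. workers, with no dependence on $d$. If $\zeta^2\le G\rho$, the same bound, with an extra factor $\log(2d)$, holds for $\varepsilon$-second-order optimal points.

**Theorem 4.4 (Final Theorem).** There is a universal $c_0>0$ with the following property. Put $\iota=\log(G/\varepsilon)$ and suppose that
$$\zeta\le L\wedge\frac{G^2}{\Delta}\wedge\sqrt{G\rho},\qquad \varepsilon\le c_0G\wedge\frac{L^2}{64\rho},\qquad \varepsilon\iota^3\le c_0\frac{\zeta\Delta}{G}.\tag{1}$$
There are two distributions over instances satisfying Assumptions 1–5, both with $P\le(G/\varepsilon)^C$. Consider any algorithm that contacts at most
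$$c_0\,\frac{G\zeta\Delta}{\varepsilon^3\iota^9}$$
workers.

(i) On the first distribution, it outputs an $\varepsilon$-first-order optimal point with probability at most $1/10$.

(ii) On the second, where $d\le(G/\varepsilon)^C$, it outputs an $\varepsilon$-second-order optimal point with probability at most $1/10$.

By Proposition 4.3, both bounds are tight up to logarithmic factors.

*Proof.* Set
$$\eta=\frac{5000C_0\varepsilon}{G},\quad r=\frac G\zeta,\quad w=\frac1r\sqrt{\frac{50\varepsilon}{\rho}},\quad \kappa=\frac{c_1}{\eta\iota^3},\quad T=\Big\lfloor\frac{\kappa\zeta\Delta}{G^2}\Big\rfloor ,$$
where $c_1$ is a small universal constant and $c_0$ is chosen after it. By (1), $\kappa$ is large, $1\le T\le\kappa$, and $w\le\sqrt{50\varepsilon/G}\le1/4$.

Take a program from Proposition 4.2, the superposed one for (i) and the discrete one for (ii). We have $\Gamma\le C\eta T\iota^3\le T/(8\kappa)$ and $\kappa^{-3}\le\eta^2/C_0$. After enlarging the exponent in $\Lambda$ if necessary, Proposition 4.1 applies. Define
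$$f_p(x)=\frac{Gr}{2C_0}F_p(x/r).$$

*The assumptions.* The part of $f_p$ that comes from $F_p^\circ$ has its first three derivatives bounded by $G/2$, $\zeta/2$ and $\zeta^2/(2G)\le\rho/2$. The remaining part is common to all workers, and in the new coordinates it equals
$$-25\varepsilon\sum_z\sqrt{z^2+50\varepsilon/\rho}.$$
Its first three derivatives are bounded by $25\varepsilon\sqrt I\le G/2$, $4\sqrt{\rho\varepsilon}\le L/2$ and $\rho/2$. The initial gap is at most $Gr\Gamma/C_0\le G^2T/(\zeta\kappa)\le\Delta$. So Assumptions 1–5 hold.

*The reduction.* If $\|\nabla f(x)\|\le\varepsilon$, then $\|\nabla F(x/r)\|\le\eta/200$. The curvature condition in (d) becomes
$$\partial_z^2f(x)>-\frac{25}{3\sqrt{50}}\sqrt{\rho\varepsilon},$$
which holds at every $\varepsilon$-second-order optimal point. In either case, a successful output $x$ gives a regular transcript $\theta(x/r)$ with $\mathrm{Err}\le\kappa\Gamma\le T/8$.

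By (a), the algorithm can be simulated from the maps of the workers it contacts. Proposition 4.2 finishes the proof, since $\kappa^2T/288\ge\kappa^3\zeta\Delta/(576G^2)$ exceeds the stated number of workers for small $c_0$. ∎

**Remark (Sample complexity).** Fix $G,L,\rho,\Delta$ and an admissible constant $\zeta$. The best dimension-free guarantee on $\|\nabla f\|$ from $N$ i.i.d. losses is $\widetilde\Theta(N^{-1/3})$, compared with $\widetilde\Theta(N^{-1/2})$ in the convex case [7]. Multiple epochs, regularization, cross-validation and exact empirical risk minimization cannot improve this exponent.

**Remark (Communication complexity).** Suppose that at most $M$ workers take part in each round. Under (1), every protocol needs $\widetilde\Omega(G\zeta\Delta/(M\varepsilon^3))$ rounds, even if it chooses its cohorts adaptively. For $M\le G/\varepsilon$ this is tight in our model, because the algorithm of Proposition 4.3 draws its workers in $O(\zeta\Delta/\varepsilon^2)$ batches.

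**Remark (Parameter range).** The first condition in (1) holds for all sufficiently small $\zeta$, which is where local methods are of interest. Up to logarithms, the last condition says that the $\varepsilon^{-3}$ term dominates in Proposition 4.3.

## 5 Conclusion

Full access to the workers' objectives and unlimited computation do not lower the exponent $3$ in the amount of data needed for nonconvex learning. Recursive variance reduction is therefore statistically optimal up to logarithms.

Three questions remain. Our first-order instance has doubly exponential dimension, and we do not know whether polynomial dimension suffices there, as it does for second-order optimality. We have not determined the dependence on $\zeta$ outside (1). Finally, when only the average objective is smooth, our bound does not reach the $\varepsilon^{-4}$ rate of SGD.

## A Complete Proofs

### A.1 Miscellaneous Results

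Let $\sigma(s)=\int_0^s(1-\omega(s'-1))\,ds'$. Then $\sigma(s)=s$ for $s\le1$, $0\le\sigma'\le1$, and $\sigma$ is constant on $[2,\infty)$ with value in $[1,2]$. For a vector $y$, put
$$\bar y=\big(3+\sigma(\|y\|-3)\big)\frac{y}{\|y\|},\qquad \mathrm{conf}(y)=\int_0^{\|y\|}\omega(s-3)\,ds ,$$
with $\bar 0=0$. Both maps are $C$-tame. Also $\|\bar y\|\le5$, and $\bar y=y$ when $\|y\|\le4$.

**Lemma A.1.** For $\|h\|\le1$ and $m\ge0$, the gradient of $y\mapsto m\|\bar y-h\|^2+\eta\,\mathrm{conf}(y)$ has norm at least $\eta\wedge\big(m\|\bar y-h\|^2/7\big)$.

*Proof.* If $\|y\|\le3$, the norm is $2m\|y-h\|$, and $\|y-h\|\le4$. If $\|y\|\ge3$, both terms have nonnegative radial derivative. For $3\le\|y\|\le4$, that of the first term is at least $4m$, while $\|y-h\|^2\le25$. For $\|y\|\ge4$, that of the second term is $\eta$. ∎

**Lemma A.2 (Magnification).** There is a universal $\alpha\in(0,1)$ with the following property. For all integers $n,J\ge1$, there are $n'\le C(n^8+nJ)$ and smooth maps
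$$\Phi:\mathbb R^n\to\mathbb R^{n'},\qquad\Psi:\mathbb R^{n'}\to\mathbb R^{n'},\qquad\Theta:\mathbb R^{n'}\to\mathbb R^n .$$
The maps $\Phi$ and $\Psi$ are $C$-tame and bounded by $1$. The map $\Theta$ is $C2^{-J}$-tame and bounded by $8$. Moreover, if $\|b\|\le5$, $0\le j_0\le J$ and
$$R:=\|\bar y_{j_0}-\Phi(2^{j_0}b)\|^2+\sum_{j=j_0+1}^J\|\bar y_j-\Psi(y_{j-1})\|^2\le\alpha^2,\tag{2}$$
then $\|\Theta(y_J)-b\|\le2^{-j_0}\sqrt R/\alpha$.

*Proof.* **The embedding.** Let $\Omega=8\cdot2^J$. Draw $m=\lceil C(n^8+nJ)\rceil$ standard Gaussian vectors $a_l\in\mathbb R^n$, and set
$$\Phi(\vartheta)=m^{-1/2}\big(\cos\langle a_l,\vartheta\rangle,\ \sin\langle a_l,\vartheta\rangle\big)_{l\le m}.$$
The empirical means of $a_l^{\otimes2}$ and $a_l^{\otimes8}$ have mean squared Frobenius error $O(n^8/m)$. So with probability at least $3/4$, every unit vector $e$ satisfies
$$\frac1m\sum_l\langle a_l,e\rangle^2\ge\frac14,\qquad\frac1m\sum_l\langle a_l,e\rangle^8\le106 .$$
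Then $\|D\Phi\,e\|\ge1/2$. By Hölder's inequality, the derivatives of $\Phi$ of orders $1$ to $4$ are bounded by a universal constant. Taylor's theorem gives $\|\Phi(\vartheta)-\Phi(\vartheta')\|\ge\|\vartheta-\vartheta'\|/4$ whenever $\|\vartheta-\vartheta'\|\le c_2$, for a universal $c_2\le1$.

The inner product $\langle\Phi(\vartheta),\Phi(\vartheta')\rangle$ is a $C$-Lipschitz function of $\vartheta-\vartheta'$, and its expectation is $e^{-\|\vartheta-\vartheta'\|^2/2}$. Apply Hoeffding's inequality on a net of size $(C\Omega)^n$. It shows that we can choose the $a_l$ so that, in addition, the deviation from this expectation is at most $c_2^2/8$ for all $\|\vartheta-\vartheta'\|\le4\Omega$. Hence, for a universal $c_3>0$,
$$\|\Phi(\vartheta)-\Phi(\vartheta')\|\ge c_3\big(1\wedge\|\vartheta-\vartheta'\|\big)\qquad(\|\vartheta\|,\|\vartheta'\|\le2\Omega).\tag{3}$$

**Decoding.** Let $\alpha_0$ be a small universal constant. Suppose that $\|y-\Phi(\vartheta_0)\|<\alpha_0$ for some $\|\vartheta_0\|\le\Omega$. By (3), every minimizer $\vartheta$ of $\|y-\Phi(\vartheta)\|^2$ over $\|\vartheta\|\le2\Omega$ satisfies
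$$\|\vartheta-\vartheta_0\|\le(2/c_3)\|y-\Phi(\vartheta_0)\|.\tag{4}$$
Within distance $2\alpha_0/c_3$ of $\vartheta_0$, the Hessian of this function is
$$2D\Phi^\top D\Phi-2\langle y-\Phi,D^2\Phi\rangle\succeq\mathrm{Id}/4 .$$
So the minimizer is unique, and we call it $\mathrm{dec}(y)$. It solves $D\Phi(\vartheta)^\top(\Phi(\vartheta)-y)=0$. The implicit function theorem and three differentiations of this equation show that $\mathrm{dec}$ is $C$-tame on the open set of such $y$.

The cutoff
$$\mathrm{cut}(y)=\omega\big(2-8\|y-\Phi(\mathrm{dec}\,y)\|^2/\alpha_0^2\big)\;\omega\big(8-2^{-J}\|\mathrm{dec}\,y\|\big)$$
is $C$-tame and has compact support in that open set. Define $\Psi=\mathrm{cut}\cdot\Phi(2\,\mathrm{dec})$ and $\Theta=2^{-J}\mathrm{cut}\cdot\mathrm{dec}$, extended by zero. They have the stated bounds.

**Accuracy.** Take $\alpha\le(\alpha_0\wedge c_3)/4$. Under (2), $\bar y_j=y_j$ for all $j$. Let $r_j^2$ be the summands of $R$. By induction on $j$, using (4), we get
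$$\|2^{-j}\mathrm{dec}(y_j)-b\|\le\frac2{c_3}\sum_{l=j_0}^j2^{-l}r_l\le\frac4{c_3}2^{-j_0}\sqrt R\le1$$
and $\mathrm{cut}(y_j)=1$. The case $j=J$ is the claim. ∎

### A.2 Proof of Proposition 4.1

Let $J=\lceil6\log_2\Lambda\rceil$ and $A=1000/\alpha^2$. For move $i$, we use Lemma A.2 with $n=d_i$.

#### Constructing the penalties

Each move has its own variables and a penalty $Q_{p,i}$, which is built up in a sequence of *steps*. The map $h_{p,i}$ is always evaluated at the prefix $\theta_{<i}$ read from the variables of earlier moves.

**Noisy move.** The variables are $b,y_0,\dots,y_J$, and $\theta_i=\Theta(y_J)$. Let $R$ be the sum in (2), with $j_0=0$ and with $\bar b$ in place of $b$. Put
$$e_p(b)=\|b\|^2-2\langle b,h_{p,i}\rangle+1,\qquad\mathrm{pos}(s)=\frac{1-\sigma(1-Is)}{I}.$$
The function $\mathrm{pos}$ is $1$-Lipschitz, is at least $-1/I$, and equals $s$ for $s\ge0$.

The first step adds $\frac2\kappa e_p(\bar b)$. The next steps add $2A$ times the summands of $R$, in order. The last step replaces all these terms by
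$$Q_{p,i}=\tfrac1\kappa\,\mathrm{pos}(e_p(\theta_i))+AR .$$

**Precise move.** The variables are $y_{j_i},\dots,y_J$, and $\theta_i=\Theta(y_J)$. Let $R$ be the sum in (2), with $j_0=j_i$ and $b=h_{p,i}$. The steps add $A$ times its summands, in order. So $Q_{p,i}=AR$.

**Binary move.** There is one scalar variable $z$, and $\theta_i=\omega(4z)-\omega(-4z)$. Put
$$W=\int_{|\bar z|}^12(1-s)\,\omega(4s-1)\,ds,\qquad U=(\bar z-\operatorname{sign}h_i)^2,$$
$$m_1=\omega(|h_i|-1),\qquad m_2=\omega(|h_i|-2).$$
Then $0\le W\le(|\bar z|-1)^2\le U$, where we take $\operatorname{sign}0=1$. Also, $W$ is constant for $|z|\le1/4$, is nonincreasing in $|z|$ for $|z|\le1$, and equals $(|\bar z|-1)^2$ for $|z|\ge1/2$.

There are three steps. After them, the move's penalty is successively
$$Am_1U,\qquad A\big(m_1W+m_2(U-W)\big),\qquad Q_{p,i}=A\big(W+m_2(U-W)\big).$$
These are smooth, because $m_1$ and $m_2$ vanish near $h_i=0$.

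If $Q_{p,i}\le60$, then $3/4\le|z|\le5/4$, so $\theta_i=\operatorname{sign}z$ is locally constant. If also $|h_i|\ge3$, then $Q_{p,i}=AU$, which forces $\theta_i=\operatorname{sign}h_i$. Hence *a binary move with $Q_{p,i}\le60$ is obeyed.*

#### Constructing the objectives

Pad each move with idle steps so that it has $J+3$ steps, and let $K=I(J+3)$. Let $Z_p^k$ be the total penalty after $k$ steps. Thus $Z_p^0=0$ and $Z_p^K=\sum_iQ_{p,i}$.

Take $H=\log\Lambda+C$, and define on $[0,H]$ the ramp
$$\lambda(s)=\omega(s)\exp\Big(-\int_s^H\omega(H-s')\,ds'\Big).$$
It is $C$-tame, rises from $0$ to $1$, and has vanishing derivatives of all orders at both ends. Moreover,
$$0\le\lambda'\le\lambda+\|\omega'\|_\infty e^{2-H}\le\lambda+\frac{\eta}{300A}.\tag{5}$$

Let $V$ be the sum of $\eta\,\mathrm{conf}(y)$ over all the variables $y$ introduced above, minus $\frac\eta{100}\sum_z\sqrt{z^2+w^2}$ over the binary variables. Add a clock coordinate $\tau$ with period $\Pi=(K+1)H$. For large $C_0$ we have $\eta\Pi\le\Gamma\le1$.

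On *segment* $k$, where $(k-1)H\le\tau\le kH$, write $\lambda=\lambda(\tau-(k-1)H)$. For $k\le K$, set
$$Z_p=(1-\lambda)Z_p^{k-1}+\lambda Z_p^k,\qquad F_p=-\eta\tau+\sigma(Z_p)+V .$$
For $k=K+1$, set
$$Z_p=Z_p^K,\qquad F_p=-\eta\tau+(1-\lambda)\sigma(Z_p)+\lambda\eta\Pi+V .$$
The pieces agree to all orders at their endpoints, including at $\tau=0$ and $\tau=\Pi$. So $F_p$ extends to a smooth function that is periodic in $\tau$. Claim (a) and the bound on $d$ are immediate.

For $k\le K$, the move containing step $k$ is *current* and the earlier moves are *completed*. On the last segment, all moves are completed.

#### Bounding the derivatives

The only penalty terms that can be negative are the $\mathrm{pos}$ terms and the term $\frac2\kappa e_p(\bar b)$ of the current move. Therefore
$$\text{the negative terms in }Z_p\text{ sum to at least }-1-40=-41 .\tag{6}$$

Where $Z_p>2$, the function $\sigma(Z_p)$ is locally constant. So consider a point with $Z_p\le2$. By (6), the nonnegative terms in $Z_p$ sum to at most $43$. In particular, the readouts of completed binary moves are locally constant.

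All other readouts are $C2^{-J}$-tame and use disjoint variables. So every map $h_{p,i}$ in use is $C\Lambda2^{-J}$-tame as a function of $x$. Recall that $2^J\ge\Lambda^6$, that $\kappa,I,2^{j_i}\le\Lambda$, and that $\mathrm{pos}$ is $CI^2$-tame. It follows that each of
$$h_{p,i},\qquad\Phi(2^{j_i}h_{p,i}),\qquad\mathrm{pos}(e_p(\theta_i)),\qquad m_1,\qquad m_2$$
is $C/I$-tame at this point. We now group the terms of $Z_p$.

1. The $\mathrm{pos}$ terms are $C$-tame in total.
2. Consider the summands of the sums $R$ that are fully switched on, and the terms $W=(z-\operatorname{sign}z)^2$ of completed binary moves. Their sum is the squared norm of a stacked vector of residuals, which has norm at most $C$. Apart from its dependence through the $C/I$-tame quantities above, each residual involves at most two variables, and each variable occurs in at most two residuals. So the stacked vector is $C$-tame, and so is its squared norm. The same holds with the weights $A$ and $2A$.
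3. For a completed binary move, $Am_2(U-W)$ locally equals $0$ or $4Am_2|z|$, with $3/4\le|z|\le5/4$. The coefficients that occur sum to at most $C$. So these terms are $C$-tame in total.
4. At most a constant number of terms remain, all from the current move. Each is bounded and $C$-tame.

The difference $Z_p^k-Z_p^{k-1}$ is also bounded and $C$-tame at this point. For the last step of a noisy move, this uses $AR\le43$. Hence $Z_p$ is $C$-tame there, jointly in $\tau$ and the other variables. By (6), $\sigma(Z_p)$ is bounded.

Finally, the $\mathrm{conf}$ terms use disjoint variables, and their total gradient is at most $\eta\sqrt K\le1$. This proves (b). The tameness constant $C$ obtained here does not depend on $C_0$.

#### Comparing with the true targets

Fix $x$. Replace each $h_{p,i}$ by $h_i$ wherever the latter is defined, and denote the resulting quantities by $Q_{*,i}$, $Z_*$ and $F_*$. Then $e_*(b)=\|b-h_i\|^2$, so all these penalties are nonnegative. By Definition 3.1, if $\theta_{<i}$ is regular, each term of move $i$ differs from its starred version by at most $C\beta$ in mean absolute value over $p$.

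**Case I: the prefix of completed moves is not regular.** Let $l$ be the first disobeyed move.

If $l$ is binary, then $Q_{p,l}>60$ for all $p$. If $l$ is precise, then $Q_{*,l}>60$ by Lemma A.2. Markov's inequality then gives $Q_{p,l}>50$ for all but a $C\beta$ fraction of the workers.

By (6), those workers have $Z_p>2$. So $\sigma'(Z_p)=0$ and $\sigma(Z_p)\ge1\ge\eta\Pi$, which gives $\partial_\tau F_p\le-\eta$. For large $C_0$, we conclude that
$$\partial_\tau F\le-\eta+C\beta\le-\eta/2,\qquad F\ge-\eta\Pi-\eta/100+V .\tag{7}$$

**Case II: that prefix is regular.** Now $Z_*\ge0$ is defined, and $\mathbb E_p|Z_p-Z_*|\le CI\beta$. For $k\le K$,
$$\partial_\tau F_p=-\eta+\lambda'\sigma'(Z_p)(Z_p^k-Z_p^{k-1}),\qquad|Z_p^k-Z_p^{k-1}|\le CJ .$$

Suppose that step $k$ adds a term, and let $y$ be the last variable introduced so far. The vector $\nabla_yZ_p$ is bounded by $C$. It depends on $p$ only affinely, through $h_{p,i}/\kappa$ or $\Phi(2^{j_i}h_{p,i})$. Its mean over $p$ is therefore within $C\beta$ of $\nabla_yZ_*$.

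Since $\sigma$ and $\sigma'$ are Lipschitz, we obtain
$$|F-F_*|,\ \ |\partial_\tau F-\partial_\tau F_*|,\ \ \|\nabla_yF-\nabla_yF_*\|\ \le\ CIJ\beta\ \le\ \eta/100 .\tag{8}$$
The first two bounds hold on every segment. No derivative of a true target is taken here, because the targets in use depend on neither $\tau$ nor $y$.

In both cases, $F\ge-\eta\Pi-\eta/100+V$. Also $V\ge-\eta I/20$ and $F(0)\le0$. The function $F$ is periodic in $\tau$ and coercive in the other variables. This proves (c).

#### Locating the stationary points

Let $x$ satisfy the hypotheses of (d). By (7), we are in Case II. By (8), $\partial_\tau F_*>-\eta/2$. We show that $k\le K$ is impossible.

**Steps that do not raise $Z_*$.** These have $\partial_\tau F_*\le-\eta$, a contradiction. They include the idle steps. They include the second step of a binary move, whose increment is $A(m_2-m_1)(U-W)\le0$.

They also include the last step of a noisy move. Indeed, $\|\theta_i-\bar b\|^2\le169R/\alpha^2$, by Lemma A.2 if $R\le\alpha^2$ and by boundedness otherwise. So the increment is
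$$\tfrac1\kappa\|\theta_i-h_i\|^2-\tfrac2\kappa\|\bar b-h_i\|^2-AR\ \le\ \tfrac2\kappa\|\theta_i-\bar b\|^2-AR\ \le\ 0 .$$

**The other steps.** Their increment $Y=Z_*^k-Z_*^{k-1}$ lies in $[0,72A]$. From $\lambda'\sigma'(Z_*)Y>\eta/2$ and (5), we get
$$\lambda\,\sigma'(Z_*)\,Y\ge\eta/4 .\tag{9}$$

Except in the third step of a binary move, $Y=m\|\bar y-h\|^2$ with $m\ge0$ and $\|h\|\le1$. Here $y$ is a new variable, on which $m$, $h$ and $Z_*^{k-1}$ do not depend. The square-root term of $V$ has slope at most $\eta/100$. So Lemma A.1, (8) and (9) give
$$\|\nabla_yF\|\ge\frac\eta{28}-\frac\eta{100}-\frac\eta{100}>\frac\eta{200},\tag{10}$$
a contradiction.

In the third step of a binary move, $Y=A(1-m_1)W$. By (9), $m_1<1$, so $m_2=0$. The move's current penalty is then $A\big(m_1+\lambda(1-m_1)\big)W$. There are three ranges of $z$.

- If $|z|\ge1/2$, then $W=(\bar z-\operatorname{sign}z)^2$, and (10) follows as before.
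- If $w\le|z|<1/2$, both $W$ and the square-root term of $V$ are nonincreasing in $|z|$. Hence $|\partial_zF|\ge\eta/(100\sqrt2)>\eta/200$.
- If $|z|<w$, then $W$ is locally constant. Hence $\partial_z^2F=-\frac{\eta w^2}{100(z^2+w^2)^{3/2}}<-\frac{\eta}{300w}$.

Each range contradicts the hypotheses of (d).

So $k=K+1$, and the whole transcript is regular. On this segment,
$$\partial_\tau F_*=-\eta+\lambda'\big(\eta\Pi-\sigma(Z_*^K)\big)>-\eta/2 .$$
Hence $\sigma(Z_*^K)<\eta\Pi\le1$, which gives $\mathrm{Err}(\theta)/\kappa\le Z_*^K<\eta\Pi\le\Gamma$. This proves (d). ∎

### A.3 Proof of Proposition 4.2

Set $D=2P$, $\delta=1/(10\kappa)$ and $\gamma=\kappa^{-12}$.

#### The common structure

Both programs have phases $t\in[T]$. Phase $t$ has a finite set $\mathcal C_t$ of *cells*. Each cell has a linear isometry $E_c$ from $\mathbb R^D$ into a Euclidean space attached to the phase. The phase also has a vector of *amplitudes* $\psi_t\in\mathbb R^{\mathcal C_t}$, which is a fixed function of the transcript of the earlier phases. The first phase has one cell, with amplitude $1$.

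For each cell, independently, draw a uniformly random orthonormal family $u_c,v_{1,c},\dots,v_{P,c}$ in $\mathbb R^D$, and put
$$g_{p,c}=u_c+\kappa v_{p,c}.$$

Worker $p$ has a *pass bit* $\chi_{p,c}\in\{0,1\}$ for every cell. Its *table* consists of its pass bits and the vectors $g_{p,c}$ with $\chi_{p,c}=1$. All workers pass the first cell. The pass bits of $p$ on $\mathcal C_{t+1}$ will be fixed functions of its table on $\mathcal C_t$.

Phase $t$ consists of the following moves.

1. A noisy move, with entry $b_t$. The worker's map and the true target are
$$\mathbf g_{p,t}=\sum_c\psi_{t,c}\chi_{p,c}E_cg_{p,c},\qquad\mathbf u_t=\sum_c\psi_{t,c}E_cu_c .$$
2. A precise scalar move, with entry $a_t$ and precision $2^{-j}\in(\delta/2,\delta]$. Put $s_{p,t}=\langle b_t,\mathbf g_{p,t}\rangle/8$ and $s_t=\langle b_t,\mathbf u_t\rangle/8$. The worker's map is $\overline{s_{p,t}}$, and the true target is $s_t$.
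3. *Closing moves*, which determine $\psi_{t+1}$. Their maps are fixed and common to all workers.

A worker's maps are thus determined by its table. Its *mass* in phase $t$ is $\mu_{p,t}=\sum_c\psi_{t,c}^2\chi_{p,c}$.

**Lemma A.3.** The cells, pass bits and closing moves can be chosen in two ways, with the sizes and types of moves stated in Proposition 4.2, so that the following hold.

(C1) Always $\|\psi_t\|\le1$. Distinct cells with nonzero amplitudes have isometries with orthogonal ranges. All the workers' maps are $\kappa^C$-tame.

(C2) If the transcript is regular through phase $t$, then $\|\psi_{t+1}\|=1$, and for every $p$,
$$\mu_{p,t}\ge1-\delta^2\ \text{ and }\ |s_{p,t}-s_t|\le\delta\quad\Longrightarrow\quad\mu_{p,t+1}\ge1-\gamma,$$
$$\mu_{p,t}\le1-3\delta^2\ \text{ or }\ |s_{p,t}-s_t|\ge9\delta\quad\Longrightarrow\quad\mu_{p,t+1}\le\gamma .$$

*Proof.* We argue by induction on $t$. Regularity gives $|a_t-s_t|\le\delta$.

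**The discrete program.** All $E_c$ are the identity. At most one amplitude will be nonzero.

Let $y=(b_t,a_t)\in\mathbb R^{D+1}$ and $\nu=\delta/(\kappa D)$. Let $B$ be a power of two in $(D+1,2D+2]$. For $o\in\{0,\dots,B-1\}$, grid $o$ cuts every coordinate axis at the points $\nu(\mathbb Z+o/B)$. Let $\mathrm{dist}_o(s)$ be the distance from $s$ to these points, in units of $\nu/(4B)$.

For each coordinate $y_j$, at most one grid has $\mathrm{dist}_o(y_j)<2$. So the smooth weights
$$\mathrm{wt}_o=\prod_j\omega\big(\mathrm{dist}_o(y_j)-1\big)$$
sum to at least $1$.

The closing moves are $\log_2B$ binary moves, which select a grid by bisection. At level $l=0,1,\dots$, let $\mathrm{wt}_+$ and $\mathrm{wt}_-$ be the total weights of the two halves of the current set of grids. The target is $6\cdot4^l(\mathrm{wt}_+-\mathrm{wt}_-)$. Dependence on earlier bits is expressed through products of the factors $\omega(\pm\theta_i)$.

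Suppose that the current set has weight at least $4^{-l}$. An obeyed move then selects a half with weight more than $\frac12(4^{-l}-4^{-l}/2)=4^{-l-1}$. So a regular transcript selects a grid with $\mathrm{wt}_o>0$.

A cell of $\mathcal C_{t+1}$ is a triple $c'=(c,o,\mathcal Q)$, where $c\in\mathcal C_t$ and $\mathcal Q$ is a box of grid $o$ that meets $[-9,9]^{D+1}$. Let $o_l\in\{\pm1\}$ be the bits that select $o$, and let $i_l$ be the indices of the closing moves. The amplitude is
$$\psi_{t+1,c'}=\psi_{t,c}\cdot\prod_l\omega(o_l\theta_{i_l})\cdot\mathbf 1[y\in\mathcal Q]\prod_j\omega(\mathrm{dist}_o(y_j)).$$
At most one amplitude is nonzero, and for a regular transcript it equals $1$.

Each amplitude is a product of at most $\kappa^C$ factors, each of which takes values in $[0,1]$ and is $\kappa^C$-tame. The sets on which different amplitudes are nonzero are disjoint and open. By continuity, at most one amplitude has a nonzero derivative of order at most $3$ at any point: an amplitude vanishes near any point where another is nonzero, and it vanishes to all orders at its own zeros. This gives (C1).

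Let $(\hat b,\hat a)$ be the center of $\mathcal Q$. Worker $p$ passes $c'$ if
$$\chi_{p,c}=1\quad\text{and}\quad|\langle\hat b,g_{p,c}\rangle/8-\hat a|\le5\delta .$$
Consider the cell of amplitude $1$, and a worker with $\chi_{p,c}=1$. The tested quantity is within $\delta$ of $s_{p,t}-a_t$, and hence within $2\delta$ of $s_{p,t}-s_t$. All masses are $0$ or $1$, so (C2) follows.

**The superposed program.** Now $b_t\in\mathbb R^{\mathcal C_t\times[D]}$, and $E_c$ is the inclusion of block $c$.

Define vectors $X$ and $Y$, indexed by $e\in(\mathcal C_t\times[D])\cup\{0\}$, by
$$X_{(c,j)}=\psi_{t,c}/\sqrt D,\qquad Y_{(c,j)}=(b_t)_{c,j},\qquad X_0=1,\qquad Y_0=a_t .$$
Let $\pi$ have the coordinates $\pi_{(e,\pm)}=(X_e\pm Y_e)/20$, and one further coordinate
$$\pi_\star=\sqrt{1-(\|X\|^2+\|Y\|^2)/200}.$$
Since $\|X\|^2+\|Y\|^2\le130$, the vector $\pi$ has norm $1$ and is a $C$-tame function of $(\psi_t,b_t,a_t)$.

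Take $q=\lceil10^6\kappa^2D/(\gamma\delta^4)\rceil$, and put
$$\psi^\circ=\pi^{\otimes q}\otimes\psi_t^{\otimes q}.$$
Let $\mathcal C_{t+1}$ be the index set of $\psi^\circ$. So a cell is a list of $q$ indices of $\pi$ and $q$ cells of $\mathcal C_t$. We have $|\mathcal C_{t+1}|\le(3D|\mathcal C_t|)^{2q}$, which gives the bound on the dimensions.

There is one closing move. It is precise, with target $\psi^\circ$ and precision in $(\gamma/16,\gamma/8]$. If its entry is $y$, we set
$$\psi_{t+1}=\omega(4\|y\|-1)\,y/\|y\| .$$
Thus $\psi_{t+1}$ is a $C$-tame function of a single entry of the transcript, and $\psi^\circ$ is $Cq^3$-tame. This gives (C1). For a regular transcript, $\|\psi_{t+1}\|=1$ and $\|\psi_{t+1}-\psi^\circ\|\le\gamma/4$.

For worker $p$, put $m_{(c,j)}=\sqrt D\,\chi_{p,c}(g_{p,c})_j/8$ and $m_0=-1$. Give the index $(e,\pm)$ the score $\pm100m_e$, and give $\star$ the score $0$. Worker $p$ passes a cell of $\mathcal C_{t+1}$ if both of the following hold.

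- The mean score of the $q$ listed indices has absolute value at most $5\delta$.
- The worker passes at least a $1-2\delta^2$ fraction of the $q$ listed cells.

Draw a cell with probabilities $(\psi^\circ)^2$. Its $2q$ components are independent. Each score is bounded by $100\kappa\sqrt D$ and has expectation
$$\sum_em_eX_eY_e=s_{p,t}-a_t .$$
Each listed cell is passed with probability $\mu_{p,t}$. By Chebyshev's inequality, both empirical means are within $\delta^2/2$ of their expectations, except with probability at most $\gamma/2$.

So the implications in (C2) hold for $\psi^\circ$, with $\gamma/2$ in place of $\gamma$. Replacing $\psi^\circ$ by $\psi_{t+1}$ changes a mass by at most $2\|\psi_{t+1}-\psi^\circ\|\le\gamma/2$. ∎

#### Checking Definition 3.1

Put
$$\mathbf v_{p,t}=\sum_c\psi_{t,c}\chi_{p,c}E_cv_{p,c},\qquad\xi_{p,t}=\langle b_t,\mathbf v_{p,t}\rangle .$$
By (C1), $\|\mathbf g_{p,t}\|\le2\kappa$, and the vectors $\mathbf v_{p,t}$, $p\in[P]$, are orthogonal with squared norms $\mu_{p,t}\le1$. If the transcript is regular through phase $t-1$, then
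$$\|\mathbf g_{p,t}-\mathbf u_t-\kappa\mathbf v_{p,t}\|=\sqrt{1-\mu_{p,t}},\qquad\big|s_{p,t}-s_t-\kappa\xi_{p,t}/8\big|\le\sqrt{1-\mu_{p,t}} .\tag{11}$$

Fix a regular prefix. Call a worker *ordinary* if $|\xi_{p,t}|\le\kappa^{-7}$ for every entry $b_t$ in the prefix. By Bessel's inequality, at most $64T\kappa^{14}$ workers are not ordinary. This is a fraction of at most $64\kappa^{-7}$.

By induction, using (11) and (C2), every ordinary worker satisfies $\mu_{p,t}\ge1-\gamma$ and $|s_{p,t}-s_t|\le2\kappa^{-6}$, whenever these quantities are determined by the prefix. For large $\kappa$ and any unit vector $b$, we get
$$\mathbb E_p|\langle b,\mathbf g_{p,t}-\mathbf u_t\rangle|\le\kappa^{-6}+64\kappa^{-7}+\kappa/\sqrt P\le\beta,$$
$$\mathbb E_p|\overline{s_{p,t}}-s_t|\le2\kappa^{-6}+384\kappa^{-7}\le\beta\delta/2 .$$
So every draw of the orthonormal families gives a program.

#### Bounding the number of workers

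Give the algorithm the entire table of each worker it contacts. Let $S$ be the set of these workers, so $|S|<N:=\kappa^2T/288\le P$. Let $S_c=\{p\in S:\chi_{p,c}=1\}$.

Fix the algorithm's random bits, and reveal each table phase by phase. Whether a vector $g_{p,c}$ is revealed is then determined by the vectors revealed earlier. Conditionally on everything revealed, the families of different cells are therefore independent. The law of the family of cell $c$ is invariant under all orthogonal maps that fix $g_{p,c}$ for $p\in S_c$.

The vector
$$e_c=\kappa u_c-\sum_{p\in S_c}v_{p,c}$$
is orthogonal to these revealed vectors and has squared norm $\kappa^2+|S_c|$. So, conditionally, it is uniform on a sphere in a subspace of dimension at least $D-N\ge P$.

The output transcript is fixed by the conditioning, and so are $b_t$ and $\psi_t$. Hence
$$\kappa\langle b_t,\mathbf u_t\rangle-\sum_{p\in S}\xi_{p,t}=\sum_c\psi_{t,c}\langle E_c^\top b_t,e_c\rangle$$
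has conditional second moment at most $64(\kappa^2+N)/P$. By Chebyshev's inequality and a union bound, with probability at least $9/10$,
$$\sum_{p\in S}\xi_{p,t}\ge\kappa\langle b_t,\mathbf u_t\rangle-\kappa/4\qquad\text{for all }t\in[T].\tag{12}$$

Suppose that (12) holds and that the output is regular with $\mathrm{Err}\le T/8$. Then at least $T/2$ phases have $\|b_t-\mathbf u_t\|\le1/2$. In such a phase,
$$\sum_{p\in S}\xi_{p,t}\ge\kappa/4,\qquad\sum_p\xi_{p,t}^2\le\|b_t\|^2\le9/4 .$$

Let $\mathcal T_t=\{p\in S:\xi_{p,t}\ge36/(\kappa T)\}$. The workers outside $\mathcal T_t$ contribute less than $36N/(\kappa T)=\kappa/8$ to the first sum. The Cauchy–Schwarz inequality then gives $\kappa/8\le\frac32\sqrt{|\mathcal T_t|}$, that is,
$$|\mathcal T_t|\ge\kappa^2/144 .$$

We claim that these sets are disjoint. Let $p\in\mathcal T_t$.

- Since $\xi_{p,t}\le\frac32\sqrt{\mu_{p,t}}$ and $T\le\kappa$, we have $\mu_{p,t}\ge(24/\kappa^2)^2>\gamma$.
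- If $\mu_{p,t}>1-3\delta^2$, then (11) gives $s_{p,t}-s_t\ge45\delta-2\delta\ge9\delta$. So (C2) gives $\mu_{p,t+1}\le\gamma$, whether or not $\mu_{p,t}>1-3\delta^2$.
- By (C2) again, the mass of $p$ stays at most $\gamma$ in all later phases.

So $p$ belongs to none of the later sets, which proves the claim. It follows that $|S|\ge(T/2)\,\kappa^2/144=N$, a contradiction. The algorithm can therefore succeed only when (12) fails. ∎

### A.4 Proof of Proposition 4.3

We use two concentration inequalities. Let $X$ be a sum of terms with norms at most $B_1,B_2,\dots$, where $\sum_jB_j^2\le B^2$.

- For martingale differences in a Hilbert space, $\mathbb P(\|X\|\ge s)\le2e^{-s^2/(2B^2)}$ [20].
- For independent centered symmetric $d\times d$ matrices, $\mathbb P(\|X\|\ge s)\le2d\,e^{-s^2/(8B^2)}$ [21].

**Estimating gradients.** Contact one reference worker $p_0$, and put $\phi_p=f_p-f_{p_0}$. Each $\nabla\phi_p$ is $\zeta$-Lipschitz and bounded by $2G$.

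The algorithm follows a polygonal path from $0$ and places anchors along it, at spacing $\varepsilon/(100\zeta)$ in arc length. Let $K=\lceil G/\varepsilon\rceil$ and $\iota'=\log(2+\zeta\Delta/\varepsilon^2)$.

At the first anchor, and at every $K$-th anchor after it, estimate $\mathbb E_p\nabla\phi_p$ by the mean over $C\iota'K^2$ fresh workers. At any other anchor, take $C\iota'K$ fresh workers, and add to the estimate the mean change of their $\nabla\phi_p$ since the previous anchor.

By the first inequality, with probability at least $19/20$, the estimates at the first $1+\lceil500\zeta\Delta/\varepsilon^2\rceil$ anchors all have error at most $\varepsilon/100$. Let $v(x)$ be $\nabla f_{p_0}(x)$ plus the latest estimate. Then $\|v(x)-\nabla f(x)\|\le\varepsilon/50$ along the first $5\Delta/\varepsilon$ units of the path.

**Gradient steps.** If $\|v\|>\varepsilon/2$, move a distance $\varepsilon/(4L)$ in the direction $-v$. Along this move, $f$ decreases at rate at least $\varepsilon/2-\varepsilon/50-\varepsilon/4\ge\varepsilon/5$. Otherwise $\|\nabla f\|\le\varepsilon$, and the first-order algorithm stops.

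**Curvature steps.** In the latter case, the second-order algorithm estimates $\nabla^2f(x)$ to within $\sqrt{\rho\varepsilon}/10$. If $\zeta\le\sqrt{\rho\varepsilon}/10$, then $\nabla^2f_{p_0}(x)$ is accurate enough. Otherwise it averages the Hessians of $C\iota'\log(2d)\,\zeta^2/(\rho\varepsilon)$ fresh workers. By the second inequality, the first $1+\lceil50\zeta\Delta/\varepsilon^2\rceil$ such estimates are all accurate with probability at least $19/20$.

If the least eigenvalue of the estimate is at least $-0.9\sqrt{\rho\varepsilon}$, the algorithm stops, and $x$ is $\varepsilon$-second-order optimal. Otherwise it moves a distance $\sqrt{\varepsilon/\rho}$ along a corresponding unit eigenvector $e$, with the sign chosen so that $\langle v,e\rangle\le0$. By Taylor's theorem, $f$ changes by at most
$$\sqrt{\varepsilon/\rho}\,\Big(\frac\varepsilon{50}-\frac{2\varepsilon}5+\frac\varepsilon6\Big)\le-\frac\varepsilon5\sqrt{\varepsilon/\rho}.$$

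**Counting workers.** Every move decreases $f$ by at least $\varepsilon/5$ times its length. So the path has length at most $5\Delta/\varepsilon$. The anchors use $O\big(\iota'(K^2+K\zeta\Delta/\varepsilon^2)\big)$ workers, which is the claimed bound.

There are at most $1+5\Delta\sqrt\rho\,\varepsilon^{-3/2}$ Hessian estimates. When they use fresh workers, this number is at most $1+50\zeta\Delta/\varepsilon^2$, so all of them are covered by the event above. Together they use
$$O\Big(\iota'\log(2d)\Big(\frac{\zeta^2}{\rho\varepsilon}+\frac{\zeta^2\Delta}{\sqrt\rho\,\varepsilon^{5/2}}\Big)\Big)$$
workers. For $\zeta^2\le G\rho$ and $\varepsilon\le G$, the two terms are at most $G^2/\varepsilon^2$ and $G\zeta\Delta/\varepsilon^3$, respectively. ∎
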